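# On Near-Optimal Higher-Order Perceptron Algorithms in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an on-line algorithm for linear-threshold functions that has the benefits of both second-order and multiplicative updates, and that in high dimension costs about as much as the Perceptron. For every norm $p\in[2,\infty]$, its number of mistakes is at most $1+\varepsilon$ times the normalized hinge loss of any comparator, plus $\tilde O(d)$. Here $d$ is the fat-shattering dimension of the instances actually observed, at a margin smaller by a factor $O(\min\{p,\log n\})$. On separable data this is optimal up to these logarithmic losses, even among algorithms that know the instances in advance. In dimension $n$, a prediction takes one inner product and an update takes $\tilde O(n+d^2)$ amortized time. We also show that the Higher-order Perceptron, which was designed with the same goals, has no mistake bound in terms of the margin alone for part of its standard parameter range.

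## 1 Introduction and preliminaries

There are two classical ways of improving on the Perceptron algorithm. Multiplicative and $p$-norm algorithms [13, 14, 17] take $O(n)$ time per update and pay only logarithmically for irrelevant attributes, but their bounds ignore correlations in the data. Second-order algorithms [8] and cutting-plane methods [1, 15] exploit correlations, but they lose the logarithmic behavior and spend at least quadratic time per update. Brotto, Gentile and Vitale [6] proposed to get all the advantages together, by running the Perceptron on instances transformed through a matrix that depends only on the past. Their Higher-order Perceptron takes $O(nk)$ time per trial after $k$ mistakes. Its bound refers to the transformed sequence, and the improvement in margin is argued only qualitatively.

Later work has obtained parts of this program. Low-rank sketches make Euclidean second-order updates cheap when the spectrum decays [18]. ZigZag [11] adapts to the empirical Rademacher complexity in $p$-norms, but the resulting mistake bound at margin $\gamma$ is of order $1/\gamma^2$ even for data in a plane. Optimal rates have recently been found for convex optimization with gradients in a known ball that is not dual to the feasible one [7], with polynomial-time algorithms [19]. We know of no published algorithm that is near-optimal on every unknown set of instances when $p>2$.

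We prove two results. The main one, Theorem 1, gives such an algorithm for all $p\ge2$. It tolerates non-separable data, and it runs in nearly linear time whenever $d=O(\sqrt n)$. It has the form suggested in [6]: a standard Perceptron acting on a transformed sequence. The second result, Theorem 2, shows that the particular transformation used in [6] can destroy the margin.

Several ingredients are borrowed. Freezing coefficients comes from discrepancy theory [2], reweighting overloaded coordinates from width reduction [10], and counting examples through a determinant from [1, 8]. The implementation uses binary merging [4] and a union bound over computation paths [3]. It also uses the verified heavy-hitter queries on dyadic windows developed for off-line linear programming in [5].

**Learning protocol and notation.** Let $1/p+1/q=1$. In trial $t=1,\dots,T$ an adversary chooses an example $(x_t,y_t)\in\mathbb R^n\times\{-1,1\}$ with $\|x_t\|_p\le1$. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. The adversary may use all earlier predictions, but it does not see the learner's random bits or weights. The hinge loss of $u$ on the resulting sequence $\mathcal S$ is
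$$D_\gamma(u;\mathcal S)=\sum_t\max\{0,\gamma-y_tu^\top x_t\}.$$

A set of instances is *$\gamma$-shattered* if each of its labelings is realized with margin $\gamma$ by some $u$ with $\|u\|_q\le1$. We write $\mathrm{fat}_\gamma(\mathcal S)$ for the size of the largest such set among the instances of $\mathcal S$. Labeling this set at random gives a $\gamma$-separable sequence on which every learner makes $\mathrm{fat}_\gamma(\mathcal S)/2$ expected mistakes. This lower bound is our benchmark.

Unmarked norms are Euclidean, and $\|x\|_M^2=x^\top Mx$. Time counts operations on real numbers, including powers and random draws. The notation $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(nT/(\gamma\delta))$, where $\delta$ is the failure probability.

## 2 The algorithm

We describe the algorithm for $2<p\le2+\ln n$, with $n\geq 3$. If $p=2$ we replace it by $2+1/\ln n$, and if $p>2+\ln n$ we replace it by $2+\ln n$. This changes norms by a factor at most $e$. Dividing instances and comparators by $e$, and $\gamma$ by $e^2$, restores the normalization and leaves $D_\gamma/\gamma$ unchanged.

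The algorithm (Figure 1) works in phases. A phase lasts $K=2^{L-1}$ mistakes and uses the values
$$\eta=\frac{\varepsilon^{3/2}}2,\quad E=\eta^2K,\quad \tau_0=\Big(\frac En\Big)^{1/p},\quad \mu_0=\tau_0^{p-2},\quad \theta=\frac{\tau_0}{2L},\quad \lambda=\frac{16pE^{1/p}}{\varepsilon\gamma K}.$$
The $i$-th mistaken example $(x,y)$ of the phase is stored as a column $z_i=a_iyx$ of a matrix $Z$, where $0<a_i\le\lambda$. The sum vector is $v=Z\alpha$, and $v^{(k)}$ is its value after $k$ mistakes. Each coefficient $\alpha_i$ starts at 1 and may be revised as long as $i$ belongs to a *free set* $F$.

The coordinates of $v$ are kept small by *springs*. A spring $(j,\mu,c)$ has stiffness $\mu$, anchor $c$, and energy $\mu(v_j-c)^2$. Let $\Lambda$ be the diagonal matrix whose $j$-th entry is the total stiffness on coordinate $j$. Define
$$\Psi=\sum_{\text{springs}}\mu(v_j-c)^2+\|\alpha-\mathbf 1\|^2,\qquad C(x,\beta)=\|x+Z\beta\|_\Lambda^2+\|\beta\|^2,$$
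and let $C(x)$ be the minimum of $C(x,\beta)$ over $\beta$ supported on $F$.

The algorithm keeps a vector $W$ and linear maps $\beta(\cdot)$ and $B$ that depend only on the past. We need three properties.

- **(A1)** The vector $\beta(x)$ is supported on $F$. On a mistaken trial, $C(x,\beta(x))\le\|Bx\|^2\le8\,C(x)$.
- **(A2)** We have $W=0$ at the start of a phase, and $\|W\|^2\ge\Psi$ throughout.
- **(A3)** Step 3 turns $W$ into $W+a_kyBx$, with a zero appended. Step 5 decreases $\|W\|^2$ at least as much as it decreases $\Psi$. No other step increases $\|W\|$.

---

**Parameters:** $p$, $\gamma\in(0,1]$, $\varepsilon\in(0,1/8]$. The first phase has $K=1$.

**Initialization of a phase:** $k=0$, and $Z$ and $F$ are empty. Each coordinate $j$ has $\tau_j=\tau_0$, $c_j=0$, a permanent spring $(j,\mu_0,0)$, and temporary springs $(j,\mu_0/L,0)$ indexed by $\ell=0,\dots,L-1$.

**Repeat for** $t=1,\dots,T$:

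1. Get $x=x_t$, predict $\mathrm{SGN}(W^\top Bx)$, and get $y=y_t$. If the prediction is correct, go to the next trial. Otherwise set $k\leftarrow k+1$.
2. Let $g=y(x+Z\beta(x))$, $a'=\min\{\lambda,\eta/\|Bx\|\}$ and $J=\{j:a'|g_j|\ge\tau_0\}$. Let $a_k$ be the largest $a\le a'$ with $\sum_{j\in J}|ag_j|^p\le2\eta^2$. Put $\Delta=a_kg$.
3. Set $\alpha\leftarrow\alpha+a_ky\beta(x)$. Append $z_k=a_kyx$ with $\alpha_k=1$, and add $k$ to $F$. Thus $v$ moves by $\Delta$.
4. Remove from $F$ every $i$ with $|\alpha_i-1|\ge\varepsilon$.
5. For each $\ell$ such that $2^\ell$ divides $k$, *mark* every $j$ with $|v^{(k)}_j-v^{(k-2^\ell)}_j|\ge\theta$, and move the anchors of all temporary springs of index $\ell$ to $v^{(k)}$.
6. *Raise* every $j$ just marked that has $|v_j-c_j|\ge\tau_j$ or $|\Delta_j|\ge\tau_j$. That is, set $\tau_j\leftarrow\max\{2^{1/(p-2)}\tau_j,|\Delta_j|\}$ and $c_j\leftarrow v_j$, and add the permanent spring $(j,\tau_j^{p-2},c_j)$.
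7. If $k=K$, start a new phase. Double $K$ if more than $\varepsilon K$ of the $a_i$ were smaller than $\lambda$.

**Figure 1:** The algorithm.

---

The temporary springs and the marking rule are there for speed. They ensure that few coordinates need attention at each update. We give two implementations.

1) **Exact version.** Let $\beta(x)$ attain $C(x)$, and put
$$W=\Big(\big(\sqrt\mu\,(v_j-c)\big)_{\text{springs}},\ \alpha-\mathbf 1\Big),\qquad Bx=\Big(\big(\sqrt\mu\,(x+Z\beta(x))_j\big)_{\text{springs}},\ \beta(x)\Big).$$
Properties (A1)–(A3) are immediate, since a new spring has zero energy. This version is deterministic and runs in polynomial time. However, even computing $Z\beta(x)$ costs it order $nK$ per update.

2) **Sketched version.** This version never forms $v$. It relies on the following known fact.

**Fact 1.** *Let $N,b\ge1$, $\kappa\in(1,2]$ and $\zeta\in(0,1/2)$. There is a random matrix $\Phi$ with $N$ columns and at most $b(\kappa-1)^{-2}\,\mathrm{polylog}(N/\zeta)$ rows with two properties. Drawing $\Phi$, and applying $\Phi$ or $\Phi^\top$, take $O(N\log 2N)$ time. For any fixed family of at most $e^b$ subspaces of dimension at most $b$, with probability $1-\zeta$ all their vectors satisfy $\|z\|^2\le\|\Phi z\|^2\le\kappa\|z\|^2$.*

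Take a rescaled, subsampled Hadamard matrix with random column signs, or the identity if that has fewer rows. The subsampled matrix has the restricted isometry property [12, Ch. 12], and the theorem of [16] is applied to $1/4$-nets of the unit spheres of the subspaces.

We use $\kappa=2^{1/L}$ and $b=(K+1)\ln(T+3)$. The springs added by Step 6 are kept in *blocks*. If $2^h$ is the largest power of two dividing $k$, then Step 6 ends by gathering the springs added at mistakes $k-2^h+1,\dots,k$ into one block of *height* $h$. This replaces the lower blocks that held them, so there are at most $L$ blocks at any time.

Each new block draws a fresh $\Phi$, and its part of $W$ is
$$\kappa^{(L-1-h)/2}\,\Phi\big(\sqrt\mu\,(v_j-c)\big)_{\text{springs of the block}}.$$
Each of the $L+1$ families of $n$ initial springs is sketched, with no extra factor, by one matrix $\Phi_0$ drawn when the phase starts. The last part of $W$ is $\alpha-\mathbf 1$.

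The sketched parts of $W$ form an affine function of $v$. Let $R$ be its linear part. Let $R'$ be the same matrix with the factors $\kappa^{(L-1-h)/2}$ replaced by $\kappa^{h/2}$. Both have $\tilde O(K)$ rows. We store $RZ$, $R'Z$ and the sketched anchors. The map $\beta(x)$ is an approximate minimizer of
$$C'(x,\beta)=\|R'(x+Z\beta)\|^2+\|\beta\|^2$$
over $\beta$ supported on $F$, and $Bx=\big(R(x+Z\beta(x)),\beta(x)\big)$. The solver for $\beta(x)$ and the search for large coordinates in Steps 2 and 5 are specified in the proof below.

## 3 Analysis

Both the mistakes and the running time are bounded in terms of the original sequence.

**Theorem 1** *There is an absolute constant $c_0>0$ such that the following holds. Let $n\ge3$, $p\in[2,\infty]$, $\bar p=\min\{p,2+\ln n\}$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1/8]$. Run the sketched version on an adaptively chosen sequence $\mathcal S$ of $T$ examples, and let*
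$$d=1+\mathrm{fat}_{c_0\varepsilon^2\gamma/\bar p}(\mathcal S).$$
*With probability at least $1-\delta$, both statements below hold.*

*(a) For every $u$ with $\|u\|_q\le1$, the number $m$ of mistakes satisfies*
$$m\le(1+12\varepsilon)\,\frac{D_\gamma(u;\mathcal S)}\gamma+O\Big(\frac d{\varepsilon^4}\ln\frac{\bar p}\gamma\Big).$$

*(b) Each prediction is one inner product in $\mathbb R^n$. All other work takes total time $\tilde O\big((m+1)(n+d^2)\big)$.*

*The algorithm is not given $d$. The exact version satisfies (a) with certainty.*

*Proof.* By the reduction in Section 2 we may assume $2<p\le2+\ln n$. Put $r=p/(p-2)$ and $A=(17p/\gamma)^2$, and let $\|\Lambda\|_r$ be the $r$-norm of the diagonal of $\Lambda$. Hölder's inequality gives $\|x\|_\Lambda^2\le\|\Lambda\|_r\|x\|_p^2$.

Parts (i)–(iv) derive (a) from (A1)–(A3). Parts (v)–(viii) verify these properties for the sketched version and prove (b). The bounds in (i) and (ii) hold after any update, provided (A1)–(A3) have held so far. We may therefore use them inductively in the second half.

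**(i) Energy.** On a mistake, $yW^\top Bx\le0$ and $a_k\|Bx\|\le\eta$. As in the usual Perceptron argument, Step 3 increases $\|W\|^2$ by at most $\eta^2$. Moving the anchors of index $\ell$ at mistake $i$ releases energy $(\mu_0/L)\|v^{(i)}-v^{(i-2^\ell)}\|^2$. Hence, after $k$ mistakes of a phase,
$$\Psi\le E,\qquad \sum_{i\le k}\ \sum_{\ell:\,2^\ell\mid i}\frac{\|v^{(i)}-v^{(i-2^\ell)}\|^2}{\theta^2}\le\frac{L\eta^2k}{\mu_0\theta^2}=\frac{4L^3nk}K. \tag{1}$$

A coefficient changes by at most $\eta\le\varepsilon$ per update, and stops changing when it leaves $F$. So $|\alpha_i-1|\le2\varepsilon$ always. Each index removed from $F$ contributes at least $\varepsilon^2$ to $\Psi$, so at most $E/\varepsilon^2=\varepsilon K/4$ indices are removed.

**(ii) Norms.** We claim that
$$\|v\|_p\le16pE^{1/p},\qquad\|\Lambda\|_r\le33E^{1/r}. \tag{2}$$

First, $|v_j-c_j|\le2\tau_j$ after every update. Indeed, $|v_j-c_j|<\tau_j$ held after the last update at which $j$ was marked, or at the start if there was none. The time since then splits into at most $2L$ dyadic intervals. On each of them $v_j$ moved by less than $\theta$, and $2L\theta=\tau_0\le\tau_j$.

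Let $\iota_j$ be the largest value of $|\Delta_j|$ so far that is at least $\tau_0$, with $\iota_j=0$ if there is none. Such a value occurs only when $j\in J$, so Step 2 gives $\sum_j\iota_j^p\le2E$.

Let $\sigma_j$ be the value of $\tau_j$ just before its last raise, with $\sigma_j=0$ if $j$ was never raised. If that raise was caused by $|\Delta_j|\ge\tau_j$, then $\sigma_j\le\iota_j$. Otherwise $j$ carries two permanent springs of stiffness at least $\sigma_j^{p-2}$ whose anchors are at least $\sigma_j$ apart. Their joint energy is at least $\sigma_j^p/2$, whatever the value of $v_j$. By (1), $\sum_j\sigma_j^p\le4E$.

The stiffness of successive permanent springs on $j$ at least doubles, and the temporary springs add $\mu_0$. Therefore
$$\Lambda_{jj}\le3\tau_j^{p-2}\le3\big(\tau_0^{p-2}+2\sigma_j^{p-2}+\iota_j^{p-2}\big).$$
Taking $r$-norms gives $\|\Lambda\|_r\le3(1+8+2)E^{1/r}$, which is the second bound in (2).

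A raise moves $c_j$ by at most $2\tau_j+|\Delta_j|$, with $\tau_j$ taken before the raise. The values of $\tau_j$ up to $\sigma_j$ sum to at most $\sigma_j/(1-2^{-1/(p-2)})\le2p\sigma_j$. At each raise other than the last, $|\Delta_j|$ is at most the new $\tau_j$, which is one of these values. At the last raise, $|\Delta_j|\le\sigma_j+\iota_j$. Thus $|c_j|\le7p\sigma_j+\iota_j$, and $\|c\|_p\le(14p+2)E^{1/p}$. Moreover,
$$\|v-c\|_p^p\le\sum_j(2\tau_j)^{p-2}(v_j-c_j)^2\le2^{p-2}E.$$
So $\|v\|_p\le(14p+4)E^{1/p}$, and (2) follows. Substituting the values of $\lambda$ and $E$, we also get
$$\lambda^2\|\Lambda\|_r\le\frac{2112\,\varepsilon p^2}{\gamma^2K}\le\frac AK. \tag{3}$$

**(iii) Complete phases that do not double $K$.** Let $D$ be the hinge loss of $u$ on the mistakes of the phase. At least $(1-\varepsilon)K$ of the $a_i$ equal $\lambda$. By (2),
$$\varepsilon\lambda\gamma K\ge\|v\|_p\ge u^\top Z\alpha\ge(1-2\varepsilon)(1-\varepsilon)\lambda\gamma K-(1+2\varepsilon)\lambda D.$$
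Hence $K\le\frac{1+2\varepsilon}{1-4\varepsilon}D/\gamma\le(1+12\varepsilon)D/\gamma$.

**(iv) Phases that double $K$.** We first show that $M=I+Z^\top\Lambda Z$ ends with a large determinant. Appending a column to $Z$ or increasing $\Lambda$ never decreases $\det M$. An update with $a_k<\lambda$ is of one of two kinds.

In the first kind, $a_k<a'$, so that $\sum_{j\in J}|\Delta_j|^p=2\eta^2$. Every $j$ with $|\Delta_j|\ge\tau_j$ is marked, through $\ell=0$, and is raised. After Step 6 we thus have $\Lambda_{jj}\ge|\Delta_j|^{p-2}$ for all $j$. So $\|\Delta\|_\Lambda^2$ goes from at most $\eta^2$ to at least $2\eta^2$. The vector $\pi=(a_ky\beta(x),1)$ satisfies $Z\pi=\Delta$, and $\pi^\top M\pi\le1+\eta^2$ before Step 6. That step therefore multiplies $\det M$ by at least $1+\eta^2/(1+\eta^2)$.

In the second kind, $a_k\|Bx\|=\eta$, so $a_k^2C(x)\ge\eta^2/8$ by (A1). Let $U$ be the set of such indices that never leave $F$. Expand the determinant of the final submatrix $M_{UU}$ into Schur complements, in order of arrival. The factor for $k\in U$ is
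$$1+\min_\beta\big\{\|z_k+Z\beta\|_\Lambda^2+\|\beta\|^2\big\},$$
where $\beta$ is supported on earlier members of $U$. These were free at mistake $k$, and $\Lambda$ has only grown since. The factor is therefore at least $1+\eta^2/8$. Also $\det M\ge\det M_{UU}$, because $M\succeq I$.

More than $\varepsilon K$ updates are of the two kinds. By (i), either at least $\varepsilon K/4$ are of the first kind, or $|U|\ge\varepsilon K/2$. In both cases $\ln\det M\ge(\varepsilon K/4)(\eta^2/16)=\varepsilon^4K/256$.

Let $X$ have the mistaken instances of the phase as columns. Put $\hat\Lambda=\Lambda/\|\Lambda\|_r$ and $G=X^\top\hat\Lambda X$. Since $ZZ^\top\preceq\lambda^2XX^\top$, inequality (3) gives
$$K\le\frac{256}{\varepsilon^4}\,\ln\det\Big(I+\frac AK\,G\Big). \tag{4}$$

We now extract a shattered set. Put $\nu=\varepsilon^4/512$, and let $s$ be the number of eigenvalues of $AG/K$ that are at least $\nu$. All eigenvalues are at most $A$, because $\operatorname{tr}G\le K$. So (4) implies
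$$\nu K\le s\ln(1+A).$$
Moreover, $G\succeq(\nu K/A)\Pi$ for an orthogonal projection $\Pi$ of rank $s$.

The restricted invertibility theorem [20] implies that a $K\times K$ orthogonal projection of rank $s$ has a principal submatrix of order $\lfloor s/4\rfloor$ whose eigenvalues are all at least $s/(4K)$. Let $\mathcal I$ index this submatrix of $\Pi$. Then $G_{\mathcal{II}}\succeq(\nu|\mathcal I|/A)I$. For a sign vector $\omega$ on $\mathcal I$, the vector $u'=\hat\Lambda X_{\mathcal I}G_{\mathcal{II}}^{-1}\omega$ satisfies $X_{\mathcal I}^\top u'=\omega$. The dual of $\|\hat\Lambda^{1/2}x\|\le\|x\|_p$ is $\|\hat\Lambda^{1/2}z\|_q\le\|z\|$, and it gives
$$\|u'\|_q^2\le\omega^\top G_{\mathcal{II}}^{-1}\omega\le A/\nu.$$
So $\mathcal I$ is shattered at margin $\sqrt{\nu/A}\ge\varepsilon^2\gamma/(400p)$.It follows that $s\le4d$, and that $K\le K^*:=2048\,\varepsilon^{-4}d\ln(1+A)$. The doubling phases have distinct lengths, so they contain at most $2K^*$ mistakes in all. Every phase, including an unfinished last one, has $K\le2K^*$. Adding the phases of (iii) proves (a).

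**(v) Validity of the sketches.** Let $V$ be the span of all the mistaken instances of the current phase, past and future. Fix the adversary's random bits, and condition on the history up to the moment when some $\Phi$ is drawn. Given $y_t$, the prediction $\hat y_t$ is determined by whether trial $t$ is a mistake. The remaining examples of the phase are thus determined by the set of its mistaken trials. So $V$ lies in a family of at most $(T+1)^K$ subspaces, and this family is fixed before $\Phi$ is drawn.

Apply Fact 1 to the images of these subspaces in the block, each extended by the block's vector of weighted anchors. Do the same for $\Phi_0$, whose anchors lie in $V$. There are $O(T)$ draws, so with $\zeta=\Theta(\delta/T)$ they all succeed with probability $1-\delta/3$.

On this event, a block of height $h$ scales squared norms by a factor in $[\kappa^{L-1-h},\kappa^{L-h}]$ in $W$ and $R$, and by a factor in $[\kappa^h,\kappa^{h+1}]$ in $R'$. Both intervals lie in $[1,2]$. This proves (A2), and shows that
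$$\|z\|_\Lambda^2\le\|Rz\|^2\le2\|z\|_\Lambda^2,\qquad\|z\|_\Lambda^2\le\|R'z\|^2\le2\|z\|_\Lambda^2\qquad(z\in V). \tag{5}$$

Merging moves old springs to a strictly greater height, and new springs have zero energy. By the intervals above, Step 6 cannot increase $\|W\|$, and it cannot decrease $\|R'z\|$ for $z\in V$. Step 5 sets to zero parts of $W$ whose squared norms dominate their true energies. The claim on Step 3 follows from linearity. This proves (A3).

**(vi) Computing $\beta(x)$.** Let $H=I+(R'Z)^\top R'Z$, and let $H_F$ be its principal submatrix on $F$. By (3) and (5), $I\preceq H\preceq(1+2A)I$. A product with $H_F$ costs $\tilde O(K^2)$. We maintain a matrix $P$ and its inverse such that $P\preceq H_F$ always, and $H_F\preceq4P$ between updates.

Given $P$, define $\beta(x)$ by a fixed number of iterations of
$$\beta\leftarrow\beta-\tfrac14P^{-1}\big(H_F\beta+(R'Z_F)^\top R'x\big),$$
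starting from zero. This is a linear map of $x$.

Let $\beta^*$ be the exact minimizer of $C'(x,\cdot)$, with value $C'(x)$. Then $\|\beta^*\|_{H_F}^2\le\|R'x\|^2\le(1+2A)C'(x)$. Each iteration contracts the error by $3/4$ in the $H_F$-norm. So $O(\log(KA))$ iterations give
$$\|\beta(x)-\beta^*\|_{H_F}^2\le C'(x)/(4K). \tag{6}$$
For a mistaken $x$, (5) and (6) yield
$$C(x,\beta(x))\le\|Bx\|^2\le2C'(x,\beta(x))\le4C'(x)\le8C(x),$$
which is (A1).

To maintain $P$ we use the potential $\Gamma=\ln(\det H_F/\det P)\ge0$. We also use a consequence of the monotonicity of Schur complements:

$(*)$ If $0\prec P_1\preceq P_2$, then passing to a common principal submatrix does not increase $\det P_2/\det P_1$.

*Insertion (Step 3).* Take $\pi=(a_ky\beta(x),1)$ as the new basis vector, and let $\xi_0=a_ky(\beta(x)-\beta^*)$. We have $a_k^2C'(x)\le2\eta^2\le1$, so $\|\xi_0\|_H^2\le1/(4K)$ by (6). For $\xi$ supported on the old free set and $t\in\mathbb R$,
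$$\|\xi+t\pi\|_H^2=\|\xi+t\xi_0\|_H^2+t^2\big(1+a_k^2C'(x)\big)\ge\Big(1-\frac1{2K}\Big)\|\xi\|_P^2+\frac{t^2}2.$$
The right-hand side defines the new $P$. The determinant of $H_F$ at most doubles, and that of $P$ falls by a factor at most 4. So $\Gamma$ rises by $O(1)$. Both $P$ and $P^{-1}$ are updated in $O(K^2)$ time.

*Removal (Step 4).* We delete a row and a column of $P$, and update $P^{-1}$ in $O(K^2)$ time. By $(*)$, $\Gamma$ does not rise.

*New springs and merging (Step 6).* By (v), $H$ increases in the semidefinite order. By $(*)$, $\Gamma$ rises by at most the increase in $\ln\det H$. Since $\ln\det H$ never decreases, these rises total at most $k\ln(1+2A)$ over the first $k$ mistakes.

*Repair.* After Step 6, run the power method on $P^{-1}H_F$ from a Gaussian vector. The rules above give $I/16\preceq P\preceq(1+2A)I$. So $\tilde O(1)$ iterations produce a $\xi$ whose quotient $\|\xi\|_{H_F}^2/\|\xi\|_P^2$ is at least half the largest one, with total failure probability at most $\delta/3$ over the run.

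If the quotient is below 2, then $H_F\preceq4P$ and we stop. Otherwise let $\phi=(H_F-P)\xi$, add $\phi\phi^\top/(\xi^\top\phi)$ to $P$, and repeat. The Cauchy–Schwarz inequality shows that $P\preceq H_F$ is preserved. It also shows that $\det P$ is multiplied by
$$1+\frac{\phi^\top P^{-1}\phi}{\xi^\top\phi}\ge1+\frac{\xi^\top\phi}{\xi^\top P\xi}\ge2.$$
Each repair therefore lowers $\Gamma$ by at least $\ln2$. The first $k$ mistakes cause $\tilde O(k)$ repairs, each of cost $\tilde O(K^2)$.

**(vii) Finding large coordinates.** Consider the following query. We are given a vector $z$ as a combination of the mistaken instances of the phase, a bound $Q\ge\|z\|^2$, and a threshold $\vartheta$. We must list all $j$ with $|z_j|\ge\vartheta$, together with these values $z_j$. We answer it in time $\tilde O(n+KQ/\vartheta^2)$.

A CountSketch [9] with $N$ buckets hashes the coordinates at random, and sums each bucket with random signs. It estimates each $z_j$ without bias, with variance at most $\|z\|^2/N$. For every power of two $N\le n$ we fix $O(\log(nT/\delta))$ independent CountSketches. We apply them to each mistaken instance when it arrives, in time $\tilde O(n)$.

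For a query, let $N\ge1$ be the least power of two with $N\ge160Q/\vartheta^2$. If $N>n$, we compute $z$ directly, within the stated time. Otherwise we combine the stored sketches in time $\tilde O(NK)$, and estimate all $n$ coordinates by medians. With high probability every error is at most $\vartheta/4$. We then evaluate $z_j$ exactly, in time $O(K)$, whenever its estimate has magnitude at least $3\vartheta/4$. There are at most $4Q/\vartheta^2$ such coordinates.

Reusing the hash functions is harmless, because correct answers do not depend on them. The queries of an ideal run with exact answers are independent of the hash functions. By a union bound, with probability $1-\delta/3$ all estimates for these queries are accurate, and then the actual run coincides with the ideal one.

In Step 2 we take $z=a'g$, $\vartheta=\tau_0$ and $Q=\eta^2/\mu_0$, which is a valid bound by (A1). Then $Q/\vartheta^2=n/K$, and the cost is $\tilde O(n)$.

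In Step 5 we take $z=v^{(k)}-v^{(k-2^\ell)}$, $\vartheta=\theta$ and $Q=\|\Phi_0z\|^2\le2\|z\|^2$. By (1), these queries cost $\tilde O(nk)$ over the first $k$ mistakes.

**(viii) Total time.** By (1), at most $4L^3nk/K$ marks are made during the first $k$ mistakes of a phase. Each costs $O(K)$ in Step 6 and creates at most one spring. A spring enters at most $L$ blocks, and sketching the columns of $Z$ for a new block costs $\tilde O(K)$ per spring. These costs total $\tilde O(nk)$.

There are $\tilde O(n)$ springs at any time, so $R$, $R'$ and their transposes can be applied in time $\tilde O(n)$. The maps $\beta$ and $B$ are built from these matrices and from $\tilde O(1)$ products with matrices having $\tilde O(K^2)$ entries. Thus $Bx$, $W$ and the weight vector $B^\top W\in\mathbb R^n$ can each be computed in time $\tilde O(n+K^2)$. Since $K\le2K^*=\tilde O(d)$, statement (b) follows. $\square$

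Inequality (4) is a spectral bound of the kind found in [8], with a correlation matrix that is reweighted attribute by attribute. In both parts of the theorem, $K^*$ can be replaced by any bound, at least 1, on the values of $K$ that satisfy (4). Three cases show what this gives for fixed $\varepsilon$.

- *Arbitrary data.* Bounding $\ln\det$ by the trace gives $K^*=O(\bar p^2/\gamma^2)$. This is the $p$-norm Perceptron bound, up to a factor $O(\bar p)$.

- *Correlated data.* Suppose every instance lies within $p$-norm distance $\sigma\le1$ of an unknown subspace of dimension $s\ge1$. Then $G\preceq2G_1+2G_2$, where $G_1$ has rank at most $s$ and trace at most $4K$, and $\operatorname{tr}G_2\le\sigma^2K$. So $K^*=O\big(s\ln(\bar p/\gamma)+\bar p^2\sigma^2/\gamma^2\big)$.

- *Sparse targets, Euclidean data.* Let $p=\infty$ and $\|x_t\|\le1$. Then $\operatorname{tr}\hat\Lambda\le e^2$, so all but $s$ entries of $\hat\Lambda$ are at most $e^2/s$. Splitting $G$ accordingly, with $s=\lceil\bar p/\gamma\rceil$, gives $K^*=\tilde O(1/\gamma)$. This is the rate that [7, 19] obtain for optimization in this geometry. On separable data our total update time is $\tilde O(n/\gamma+1/\gamma^3)$, whereas Winnow's guarantee is $\tilde O(n/\gamma^2)$.

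## 4 Comparison to the Higher-order Perceptron

For $p=2$, the algorithm of [6] predicts with $w_k=B_k^\top B_kv_k$, starting from $B_0=I$ and $v_0=0$. On its $k$-th mistake $(x_k,y_k)$ it sets
$$v_k=v_{k-1}+y_kx_k,\qquad B_k=B_{k-1}Q_k,\qquad Q_k=I-\rho_kx_kx_k^\top.$$
The standard choice is $\rho_k=c/k$, and the values tested in [6] include $c=0.6$ and $c=0.8$. Notation in this section is independent of Sections 2 and 3.

**Theorem 2** *For every $c\in(1/2,1)$ there is $\gamma>0$ with the following property. For every $n\ge3$ there is a sequence of $n-2$ unit-norm examples in $\mathbb R^n$, separable with margin $\gamma$, on which this algorithm errs in every trial.*

*Proof.* Choose $a,b>0$ with $a^2+2b^2=1$ and $ca^2>1/2$. Let $e,f_0,f_1,\dots$ be orthonormal. Present
$$x_k=ae+b(f_k-f_{k-1})$$
with the label $y_k$ opposite to the prediction. We show that these labels are eventually constant.

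As computed in [6], $B_kv_k=B_{k-1}v_{k-1}+y_kr_kB_{k-1}x_k$, where $r_k=1-\rho_k-\rho_ky_kv_{k-1}^\top x_k\in[1-c,2]$. Every trial is a mistake and every $B_k$ is a contraction, so $\|B_kv_k\|^2\le4k$.

The same identity gives $w_k=Q_k(w_{k-1}+y_kr_kB_{k-1}^\top B_{k-1}x_k)$. Since $f_k$ is orthogonal to all earlier instances,
$$y_kw_k^\top f_k=r_kb-\rho_kb\big(y_kw_{k-1}^\top x_k+r_k\|B_{k-1}x_k\|^2\big)\ge b(1-c)^2.$$
Consequently,
$$y_kw_k^\top x_{k+1}\le2\sqrt k\,\|B_ke\|-b^2(1-c)^2. \tag{7}$$

Put $t_k=cab/(k-cb^2)$, $s_k=e+t_kf_k$ and $h_k=1-at_k/b\in[0,1-ca^2/k]$. For $k\ge2$, direct calculation gives
$$Q_ks_k=h_ke+t_kf_{k-1}=h_ks_{k-1}+O(k^{-2})f_{k-1}.$$
Hence $\|B_ks_k\|\le(1-ca^2/k)\|B_{k-1}s_{k-1}\|+O(k^{-2})$. As $ca^2<1$, this yields $\|B_ke\|=O(k^{-ca^2})=o(k^{-1/2})$. So the right-hand side of (7) is negative from some $k_0$ on, and $y_k=y_{k_0}$ for all $k\ge k_0$.

Let $u=y_{k_0}e+\sum_ku_kf_k$, where $u_k=0$ for $k\ge k_0$ and $b(u_k-u_{k-1})=a(y_k-y_{k_0})$ for $1\le k\le k_0$. Then $y_ku^\top x_k=a$ for all $k$, so we may take $\gamma=a/\|u\|$. The first $n-2$ instances involve only $n$ basis vectors, and projecting $u$ onto their span does not reduce the margin. $\square$

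On these sequences the standard Perceptron and the algorithm in Figure 1 both make a number of mistakes independent of $n$. Theorem 2 is consistent with the bound proved in [6]. It shows that the transformed sequence in that bound can be far less separable than the original one.

**Conclusions.** Second-order and multiplicative behavior can be combined with a near-optimal mistake bound on every set of instances, at nearly the cost of reading the data when $d=O(\sqrt n)$. The optimality allows for a loss of $O(\bar p)$ in the margin, which can matter for instance sets whose fat-shattering dimension changes abruptly with the scale. The time bound is amortized, concerns dense instances, and requires the weights to be hidden from the adversary. The algorithm stores $\tilde O(d)$ instances, and we have not tested it experimentally. We do not know whether the loss in margin, or the term $d^2$ in the running time, can be removed.
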